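\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Om}{\Omega}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\occ}{\mathrm{occ}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rr}{\mathsf r}
\newcommand{\hh}{\mathsf h}
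\newcommand{\ee}{\mathsf e}
\newcommand{\vv}{\mathsf v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}

\title{A Kannan--Lov\'asz--Simonovits Theorem for\\
Sliding-Window Counts of Finite Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be an irreducible Markov kernel on a finite set. Neither
reversibility nor aperiodicity is assumed. Let $C_n$ be the Poincar\'e
constant for functions of the initial state and the transition counts of
a stationary window of $n$ steps, with the energy generated by a one-step
shift of the window. We prove that linear statistics determine $C_n$ up to
a universal factor as soon as $n$ reaches the maximal hitting time
$\thit$. Unless $P$ is a deterministic cycle,
\[
 C_n\asymp n\tau+\rr^2\qquad(n\ge\thit),
\]
where $\tau-1$ is the largest asymptotic variance of a unit-variance
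observable and $1/\rr$ is the distance from $1$ to the rest of the spectrum
of $P$. Moreover, $C_n=(1+o(1))n\tau$ as
$n/(\thit+\rr^2/\tau)\to\infty$, uniformly over all such kernels and all
state spaces. For reversible kernels on $m$ states, Xiang and Zhang showed
that the optimal normalized spectral-gap constant of the occupation counts
has order $1/m$. We show that it is bounded below independently of $m$ on
windows $n\ge\thit$, and that it tends to exactly $1/2$ as
$n/\thit\to\infty$. The threshold $\thit$ has the right order already for
independent letters.
\end{abstract}

\tableofcontents

\section{Introduction}

A Poincar\'e constant is a supremum over all test functions, and linear test
functions give the obvious lower bound. Kannan, Lov\'asz, and
Simonovits (KLS)~\cite{KLS} conjectured that for log-concave measures this
lower bound is correct up to a universal factor. See
Klartag~\cite{Klartag} for a logarithmic estimate and the recent
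preprint~\cite{BK} for a dimension-free one. For the histogram of an
independent sample the analogous statement holds with factor one, by the
Efron--Stein inequality~\cite{ES}.

With the KLS problem as motivation, Xiang and Zhang~\cite{XZ} studied
histograms of dependent samples. Let $(X_t)_{t\in\mathbb Z}$ be a stationary
chain with irreducible kernel $P$ and invariant law $\pi$ on a set $\Om$ of
$m\ge2$ states, and let
\[
 K_t=\sum_{j=0}^{n-1}e_{X_{t+j}}
\]
be the occupation counts in a sliding window. The conditional law of $K_1$
given $K_0$ is the projected count kernel $\widetilde P_n$. For reversible
$P$ they proved
\begin{equation}
 \Gap(\widetilde P_n)\ge\frac1{1080m}\,\frac{\Gap(P)}n,
 \label{eq:XZ}
\end{equation}
and they constructed chains for which a loss of order $m$ occurs. Linear
statistics see only the scale $\Gap(P)/n$. Hence the KLS principle cannot
hold simultaneously for all chains and all windows.

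In their examples, the states responsible for the loss are almost never
visited by the window. We show that the KLS principle does hold once the
window is as long as the hitting times of the chain. No other hypothesis is
needed. In particular the chain may be nonreversible, and the test function
may depend on the whole sufficient statistic
\[
 \Xi_t=(X_t,N_t),\qquad
 N_t(x,y)=\sum_{j=0}^{n-1}\one_{\{X_{t+j}=x,\ X_{t+j+1}=y\}}.
\]
The row sums of $N_t$ form $K_t$, so occupation counts are a special case.

\subsection{Notation and conventions}

The letters $c,C$ denote positive universal constants, and $\asymp$ denotes
equality up to such constants. We write $|f|_\pi$ and $\ip fg$ for the norm
and inner product of $L^2(\pi)$, and $L_0^2$ for its mean-zero subspace.
Functions on the edges $\{(x,y):P(x,y)>0\}$ carry the norm
$|d|_{\pi P}^2=\E\,d(X_0,X_1)^2$. For a random element $Z$ of any Euclidean
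space, $\|Z\|=(\E|Z|^2)^{1/2}$. We put
\[
 \delta_x(y)=\delta(x,y)=\frac{\one_{\{x=y\}}}{\pi_x},\qquad
 \cF_k=\sigma(X_t:t\le k),\qquad
 \cB_k=\sigma(X_t:t\ge k).
\]
The adjoint $P^*$ is the kernel of the reversed chain. For a sequence $\psi$
on $\mathbb Z$, let $\partial\psi(t)=\psi(t)-\psi(t-1)$.

For a function $F$ of the sufficient statistic we set, as in~\cite{XZ},
\[
 H_t=F(\Xi_t),\qquad \Delta_t=H_{t+1}-H_t,\qquad
 \cD_1(F)=\tfrac12\E\Delta_0^2 .
\]
Let $T_y=\inf\{t\ge0:X_t=y\}$, and let
$\sigma^2(f)=\lim_n n^{-1}\Var\sum_{t=0}^{n-1}f(X_t)$ be the asymptotic
variance. Three parameters of $P$ enter the results:
\[
 \thit=\max_{x,y}\E_xT_y,\qquad
 \tau=1+\max_{\Var_\pi(f)=1}\sigma^2(f),\qquad
 \rr=\max_{\lambda\ne1}\frac1{|1-\lambda|}.
\]
The last maximum runs over the complex eigenvalues of $P$. If $P$ is
reversible with right spectral gap $\gamma=\Gap(P)$, then $\tau=2/\gamma$
and $\rr=1/\gamma$.

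\subsection{Main results}

\begin{definition}[Window Poincar\'e constants]
Let $C_n$ be the least constant such that
\begin{equation}
 \Var F(\Xi_0)\le C_n\,\cD_1(F)
 \label{eq:poincare}
\end{equation}
for every $F$. Let $C_n^{\lin}$ be the least such constant for the linear
statistics $u(X_0)+\sum_{x,y}f(x,y)N_0(x,y)$. Define $C_n^{\occ}$ and
$C_n^{\occ,\lin}$ in the same way for arbitrary and for linear functions of
$K_0$.
\end{definition}

If $P$ is reversible and $K_0$ is not constant, then
$C_n^{\occ}=1/\Gap(\widetilde P_n)$.

\begin{theorem}[Linear statistics determine the Poincar\'e constant]
\label{thm:main}
For every irreducible kernel $P$ and every $n\ge1$,
\begin{equation}
 C_n\le C\{(n+\thit)\tau+\rr^2\}.
 \label{eq:main-upper}
\end{equation}
If $n\ge\thit$, then
\begin{equation}
 C_n^{\lin}\le C_n\le C\,C_n^{\lin},
 \label{eq:KLS}
\end{equation}
and, unless $P$ is a deterministic cycle, $C_n\asymp n\tau+\rr^2$.
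\end{theorem}

For reversible kernels this gives $C_n\asymp n/\gamma$ when $n\ge\thit$.
For nonreversible kernels, $\tau$ can be far smaller than the mixing time.
The lazy directed cycle $P(x,x)=P(x,x+1)=1/2$ mixes in time of order $m^2$,
but it has $\tau=2$, and so $C_n\asymp n+m^2$ for $n\ge2m$.

On longer windows the factor in \eqref{eq:KLS} tends to one, at a rate that
does not depend on the chain.

\begin{theorem}[Exact leading constant]
\label{thm:sharp}
Let $P$ be irreducible and not a deterministic cycle, and put
$n_0=\thit+\rr^2/\tau$. For every $n\ge n_0$,
\[
 \Bigl(1-C\Bigl(\frac{n_0}n\Bigr)^{1/2}\Bigr)n\tau
 \le C_n^{\lin}\le C_n\le
 \Bigl(1+C\Bigl(\frac{n_0}n\Bigr)^{1/6}\Bigr)n\tau .
\]
\end{theorem}

To compare with \eqref{eq:XZ}, let $c_m^\star(A)$ be the infimum of
$n\Gap(\widetilde P_n)/\Gap(P)$ over irreducible reversible kernels on $m$
states and windows $n\ge\max\{2,A\thit\}$. A one-point kernel is given
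gap~$1$. The constant studied in~\cite{XZ} is $c_m^\star(0)\asymp1/m$.

\begin{corollary}[Occupation counts]
\label{cor:occ}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $P(x,x)\ge1/2$ for all $x$, or that $P$ is
reversible and $m\ge3$. Then
$C_n^{\occ}\asymp C_n^{\occ,\lin}\asymp n\tau+\rr^2$ for $n\ge\thit$.
\item[(ii)] For all $m\ge2$ and $A\ge1$,
\[
 \max\Bigl\{c,\ \frac12-\frac C{A^{1/6}}\Bigr\}
 \le c_m^\star(A)\le\frac12 .
\]
\end{enumerate}
\end{corollary}

The condition on the window length is needed even when $\pi$ is uniform and
the chain mixes in one step.

\begin{proposition}[Obstruction below the hitting time]
\label{prop:obstruction}
Let $P(x,y)=1/m$, so that $\thit=m$. If $\sqrt m\le n\le m/100$, then
$C_n\ge c\sqrt{\thit/n}\;C_n^{\lin}$.
\end{proposition}

\subsection{Proof sketch of Theorems~\ref{thm:main} and~\ref{thm:sharp}}

Take $F$ centered. Apart from boundary terms, $H_0$ is a sum of martingale
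differences $d_k(X_{k+1})$. These are spread through the window, while the
energy sees only its ends. Suppose that the window starts in the state
$X_k$, and that the paths issuing from its start and from time $k$ later
pass through a common state. The two paths can then be exchanged without
changing $\Xi$. The exchange carries the step made at time $k$ to the start
of the window. We average over all common states with a weight that is
close to one, and find that $H_0$ can be tested at the left end against the
random edge function
\[
 a(x,y)=\sum_k\delta(x,X_k)\,d_k(y).
\]

A Hardy inequality gives $\|a\|^2\le(1+o(1))n\Var(H_0)$ when $n\gg\thit$.
Adding a function of $x$ turns $a$ into a divergence-free flow, and
multiplies its squared norm by at most $\tau$. Summation by parts then
produces a random variable $W$ with
\[
 \Var(H_0)\approx-\E[W\Delta_0],\qquad
 \|W\|^2\le(1+o(1))\,n\tau\Var(H_0).
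\]
Cauchy--Schwarz gives the constant $2n\tau$. The same construction at the
right end gives a second variable that is nearly orthogonal to $W$, and
averaging the two removes the factor $2$. All errors are controlled by
$\thit$ and by the $L^2$ norm of the Green kernel, which we bound by
$C(\rr+\sqrt{\tau\thit})$.

\subsection{Related work and explanation}

The closest work is~\cite{XZ}, which follows an earlier study of strictly
positive kernels~\cite{XXZ}. For a fixed reversible aperiodic kernel,
\cite[Corollary~8.4]{XZ} gives the order $1/n$ for $\Gap(\widetilde P_n)$,
with constants that depend on the kernel. For $n\ge\thit$ our results remove
the factor $m$ from \eqref{eq:XZ}, remove reversibility, enlarge the class
of test functions, and identify the leading constant. For windows much
shorter than $\thit/m$, the estimate \eqref{eq:XZ} remains the better one.

Two ideas are taken from~\cite{XZ}: moving a piece of path to the front of
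the window, and proving a Hardy inequality through a Carleson embedding and
Doob's inequality. That paper deletes whole excursions, at a cost of one
hitting time per unit of window length. Here single martingale increments
are moved, and they are summed before Cauchy--Schwarz is applied. This is
why the hitting time is added to $n$ in \eqref{eq:main-upper} and does not
multiply it.

Invariance under the exchange of two paths with common endpoints is the
partial exchangeability of Diaconis and Freedman~\cite{DF}. The martingale
decomposition of additive functionals is due to Gordin and
Lif\v sic~\cite{GL}. Lemma~\ref{lem:intersections} is a centered form of the
second-moment computation for intersections used in~\cite{LPS,PSSS}.
Chatterjee~\cite{Chatterjee} proposed the operator norm of the Green
operator as a relaxation time for nonreversible chains; we compare it with
$\rr$ by means of Henrici's departure from normality~\cite{Henrici}.
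Variance and concentration bounds for nonlinear functions of a chain are
usually stated in terms of the mixing time and worst-case
differences~\cite{Paulin}. Inequality \eqref{eq:poincare} uses the
asymptotic variance and a mean-square difference. No result about
log-concave measures is used.

\subsection{Proof Roadmap and Paper Structure}

Section~\ref{sec:green} contains the estimates on the Green operator.
Section~\ref{sec:weights} proves the Hardy inequality and studies the
intersection weights. Section~\ref{sec:transport} constructs $W$, and
Section~\ref{sec:upper} deduces the upper bounds. The lower bounds and the
corollary are proved in Section~\ref{sec:linear}, and
Proposition~\ref{prop:obstruction} in Section~\ref{sec:obstruction}.

\section{Green Operators, Flows, and Intersections}
\label{sec:green}

\subsection{The Green kernel}

Let $Gf$ be the mean-zero solution $u$ of $(I-P)u=f-\pi(f)$. Its adjoint
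$G^*$ is the corresponding operator for $P^*$. By Kac's return formula,
$x\mapsto\E_xT_y$ is mapped by $I-P$ to $1-\delta_y$. Therefore
\begin{equation}
 G\delta_y(x)=G^*\delta_x(y)=\E_\pi T_y-\E_xT_y\in[-\thit,\thit].
 \label{eq:kernel}
\end{equation}

Let $\cM$ be the space of edge functions $d$ with
$\sum_yP(x,y)d(x,y)=0$ for all $x$. Define $M:L^2(\pi)\to\cM$ by
$Mf(x,y)=Gf(y)-PGf(x)$. For $f\in L_0^2$,
\begin{equation}
 f(x)=Mf(x,y)+Gf(x)-Gf(y),
 \label{eq:gordin}
\end{equation}
and consequently
\begin{equation}
 \sigma^2(f)=|Mf|_{\pi P}^2=|Gf|_\pi^2-|PGf|_\pi^2
 =\ip f{(G+G^*)f}-|f|_\pi^2.
 \label{eq:sigma}
\end{equation}
Thus $\|M\|_{\op}^2=\tau-1$, and $G+G^*$ is positive semidefinite with norm
$\tau$. Together with \eqref{eq:kernel}, this gives
\begin{equation}
 \tfrac12\le\rr\le\|G\|_{\op}\le\thit,\qquad 1\le\tau\le2\thit.
 \label{eq:trivial}
\end{equation}

\begin{lemma}[Green-kernel bound]
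\label{lem:green}
For every $x\in\Om$,
\[
 |G\delta_x|_\pi+|G^*\delta_x|_\pi\le C(\rr+\sqrt{\tau\thit}).
\]
\end{lemma}

\begin{proof}
Put $S=G+G^*$ and $E=\sqrt{2\tau\thit}$. Then
$|S\delta_x|_\pi^2\le\tau\ip{\delta_x}{S\delta_x}\le E^2$. Averaging over
$x$ with respect to $\pi$ shows that $S$ has Hilbert--Schmidt norm at most
$E$. Choose a complex orthonormal basis in which $G$ is upper triangular.
The diagonal entries of $G$ have modulus at most $\rr$, and its strictly
upper triangular part equals that of $S$. Hence
\begin{equation}
 \|G\|_{\op}\le\rr+E.
 \label{eq:henrici}
\end{equation}

Let $g=G\delta_x$, let $q$ be the least number with $\pi(g\le q)\ge2/3$, and
put $v=(q-g)_+$. Since $(I-P)g\ge-1$, we have $P^tg\le g+t$, and so
$q-g\le P^tv+t$. Average over $0\le t<s$, where
$s=\lceil12\|G\|_{\op}\rceil$, to obtain
\[
 v\le\one_{\{g<q\}}\bigl\{\pi(v)+s^{-1}(I-P^s)Gv+s\bigr\}.
\]
The set $\{g<q\}$ supports $v$ and has mass at most $2/3$. It follows that
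$|v|_\pi\le\frac23|v|_\pi+\frac16|v|_\pi+s$, that is, $|v|_\pi\le6s$.
Because $g\ge q-v$ and $\pi(g)=0$, also $q\le6s$.

Define $q^*$ and $v^*$ in the same way from $g^*=G^*\delta_x$; they obey the
same bounds. The inequality $S\delta_x=g+g^*\le q+q^*$ holds on a set of
mass at least $1/3$, so $q+q^*\ge-\sqrt3E$. Hence $|q|,|q^*|\le6s+2E$.
Finally,
\[
 q-v\le g\le S\delta_x-q^*+v^*.
\]
Thus $|g|_\pi\le C(s+E)$, and likewise for $g^*$. Apply
\eqref{eq:henrici}.
\end{proof}

From now on we set
\[
 \hh=C_0(\thit+\rr^2/\tau),\qquad B=\sqrt{\tau\hh},
\]
where the universal constant $C_0\ge1$ is chosen so that
\begin{equation}
 |G\delta_x|_\infty\le\hh,\qquad |G\delta_x|_\pi\le B,\qquad
 |Gf|_\infty\le B|f|_\pi,\qquad \tau\le2\hh,
 \label{eq:standing}
\end{equation}
and so that the same bounds hold for $G^*$. The third bound follows from
$Gf(x)=\ip f{G^*\delta_x}$. Note that $\hh,B\ge1$. The kernels $P$ and $P^*$
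have the same $\tau$, and the proof of the upper bounds uses $\hh$ only
through \eqref{eq:standing}. It therefore applies to the reversed chain with
the same parameters.

\begin{lemma}[Smoothing in time]
\label{lem:smooth}
Let $\psi$ have finite support in $\{0,1,2,\dots\}$, and put
$Q=\sum_t\psi(t)P^t$. Then
\[
 \Bigl|Q\delta_x-\sum_t\psi(t)\Bigr|_\infty\le B^2|\partial^2\psi|_1,
 \qquad
 |(I-P)Q\delta_x|_\pi\le B|\partial^2\psi|_1 .
\]
The same holds for $P^*$.
\end{lemma}

\begin{proof}
The operator $Q''=(I-P)^2Q=\sum_t\partial^2\psi(t)P^t$ has norm at most
$|\partial^2\psi|_1$ on $L^2(\pi)$. The two functions to be estimated are
$GQ''G\delta_x$ and $Q''G\delta_x$. Use \eqref{eq:standing}.
\end{proof}

\subsection{The flow of a martingale increment}

For $d\in\cM$, let $q_d(y)=\sum_xP^*(y,x)d(x,y)$. This function has mean
zero, and $M^*d=G^*q_d$. Define
\[
 Jd(x,y)=d(x,y)+M^*d(x).
\]

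\begin{lemma}[Flow estimates]
\label{lem:flow}
Let $d\in\cM$ and $w=M^*d$. Then
$|Jd|_{\pi P}^2=|d|_{\pi P}^2+|w|_\pi^2\le\tau|d|_{\pi P}^2$, and
\begin{equation}
 \E[Jd(X_0,X_1)\mid X_0]=w(X_0),\qquad
 \E[Jd(X_0,X_1)\mid X_1]=w(X_1).
 \label{eq:divfree}
\end{equation}
Moreover, for every $t\ge1$,
\begin{equation}
 |(P^*)^{t-1}w|_\pi^2\le\frac{B^2}t\,|d|_{\pi P}^2.
 \label{eq:decay}
\end{equation}
\end{lemma}

\begin{proof}
The two summands of $Jd$ are orthogonal, and $\|M\|_{\op}^2=\tau-1$. The
first identity in \eqref{eq:divfree} holds because $d\in\cM$, and the second
because $q_d+P^*w=w$. Next, $(P^*)^sw(y)$ is the inner product of $d$ with
$MP^s\delta_y$. By \eqref{eq:sigma},
\[
 \sum_{s\ge0}|MP^s\delta_y|_{\pi P}^2
 =\sum_{s\ge0}\bigl(|P^sG\delta_y|_\pi^2-|P^{s+1}G\delta_y|_\pi^2\bigr)
 \le B^2.
\]
Hence $\sum_s|(P^*)^sw|_\pi^2\le B^2|d|_{\pi P}^2$. The terms of this series
are nonincreasing, which proves \eqref{eq:decay}.
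\end{proof}

\subsection{Intersections of two paths}

\begin{lemma}[Centered intersection count]
\label{lem:intersections}
Let $Y$ and $Y'$ be independent chains with kernels $P^*$ and $P$, started
from arbitrary states. If $S\ge B$ and $s,s'\le S$, then
\[
 \Bigl\|\sum_{b=0}^{s-1}\sum_{i=0}^{s'-1}\{\delta(Y_b,Y'_i)-1\}\Bigr\|
 \le12BS.
\]
\end{lemma}

\begin{proof}
The sum is $\ip U{U'}$, where $U=\sum_b(\delta_{Y_b}-1)$ and
$U'=\sum_i(\delta_{Y'_i}-1)$. By independence, its second moment is the
inner product of $\E[U\otimes U]$ and $\E[U'\otimes U']$ in
$L^2(\pi\otimes\pi)$. It suffices to bound each factor by $12BS$, and by
symmetry we treat $U'$.

Let $p_i$ be the density of $Y'_i$ with respect to $\pi$. Then
$\sum_ip_i=s'+(I-(P^*)^{s'})G^*\delta_{Y'_0}$ has norm at most $3S$. Expand
$\E[U'(z)U'(z')]$ over pairs of times $(i,i')$. By the Markov property, the
pairs with $i\le i'$ contribute the kernel
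\[
 \sum_ip_i(z)\,\bigl[(I-(P^*)^{s'-i})G^*\delta_z\bigr](z')
\]
minus its $\pi$-average in $z$. For fixed $z$, the displayed kernel has norm
at most $2B\sum_ip_i(z)$ in $z'$. Its total norm is thus at most $6BS$, and
centering cannot increase it. The pairs with $i>i'$ give the transpose of
the same expression with $I$ replaced by $P^*$, which obeys the same bound.
\end{proof}

\section{A Hardy inequality and intersection weights}
\label{sec:weights}

\subsection{A Hardy inequality with leading constant one}

\begin{lemma}[Adapted sums of point masses]
\label{lem:hardy}
Let $I$ be an interval of at most $\ell$ integers, and let $\alpha_k$ be
bounded and $\cF_k$-measurable. Then
\[
 \Bigl\|\sum_{k\in I}\alpha_k\delta_{X_k}\Bigr\|^2
 \le\Lambda_\ell\sum_{k\in I}\E\alpha_k^2,
 \qquad
 \Lambda_\ell=\ell+35(\ell^{2/3}\hh^{1/3}+\hh).
\]
\end{lemma}

\begin{proof}
Fix $x$ and put $\nu_k=\delta_x(X_k)$. It is enough to prove
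$\E(\sum\alpha_k\nu_k)^2\le\Lambda_\ell\E\sum\alpha_k^2\nu_k$, since we may
then average over $x$ with respect to $\pi$. By duality and Cauchy--Schwarz,
this follows if
\begin{equation}
 \E\sum_{k\in I}\nu_k\xi_k^2\le\Lambda_\ell\,\E\xi^2,
 \qquad \xi_k=\E[\xi\mid\cF_k],
 \label{eq:carleson}
\end{equation}
for every square-integrable $\xi$.

Split $I$ into at most $p$ intervals of length at most
$\lceil\ell/p\rceil$, and put $\beta=\ell/p+3\hh$. Since
$\sum_{t<s}P^t\delta_x=s+(I-P^s)G\delta_x\le s+2\hh$, each such interval
$[i,i']$ satisfies
\[
 \E\Bigl[\sum_{k=j}^{i'}\nu_k\Bigm|\cF_j\Bigr]\le\beta
 \qquad(i\le j\le i').
\]
In particular $\E\sum_{k=i}^{i'}\nu_k\xi_i^2\le\beta\E\xi^2$. Next let
$U_k=\max_{i\le j\le k}(\xi_j-\xi_i)^2$. Its increments are nonnegative and
adapted. Writing $U_k$ as their sum and using Doob's inequality, we get
\[
 \E\sum_{k=i}^{i'}\nu_k(\xi_k-\xi_i)^2
 \le\E\sum_{k=i}^{i'}\nu_kU_k
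 \le\beta\,\E U_{i'}\le4\beta\,\E(\xi_{i'}-\xi_i)^2.
\]
Over all intervals these last bounds add up to at most $4\beta\E\xi^2$.
Minkowski's inequality gives \eqref{eq:carleson} with the constant
\[
 (\sqrt p+2)^2\beta\le\ell+8\ell/\sqrt p+27p\hh .
\]
Take $p=\lceil(\ell/\hh)^{2/3}\rceil$.
\end{proof}

\subsection{The intersection weights}

Put $R=\sqrt{(n+\hh)\tau}$, so that $B\le R$ and $\tau\Lambda_n\le CR^2$.
Throughout the rest of this section and the next, $L$ is a positive integer
such that
\begin{equation}
 \eta:=\frac BL+\frac{RB}{L^2}\le1.
 \label{eq:eta}
\end{equation}
Let $\zeta$ be the law of $5L$ plus the sum of three independent uniform
variables on $\{0,\dots,L-1\}$. It is supported in $[5L,8L-3]$, and
\begin{equation}
 |\partial^i\zeta|_1\le2^iL^{-i}\quad(0\le i\le3),\qquad
 |\partial^i\zeta|_\infty\le2^iL^{-i-1}\quad(0\le i\le2).
 \label{eq:zeta}
\end{equation}
For $k\ge0$, define
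\begin{equation}
 \omega_k=\frac1L\sum_{b=0}^{L-1}\sum_j\zeta(j)\,\delta(X_{-b},X_{k+j-b}).
 \label{eq:omega}
\end{equation}
This is a normalized count of intersections between the path up to time $0$
and the path after time $k$. We have
$\E[\omega_k\mid\cF_{k+1}]=\theta(X_{k+1})$, where
\[
 \theta=\frac1L\sum_{b=0}^{L-1}\sum_j\zeta(j)P^{j-b-1}\delta_{X_{-b}}
\]
is an $\cF_0$-measurable random function. Lemma~\ref{lem:smooth} gives the
deterministic bounds
\begin{equation}
 |\theta-1|_\infty\le4\eta^2,\qquad |(I-P)\theta|_\pi\le4B/L^2.
 \label{eq:theta}
\end{equation}

\begin{lemma}[Removal of the weights]
\label{lem:removal}
Let $I$ be a finite interval of nonnegative integers. For $k\in I$, let
$Z_k$ be a function of $X_0,\dots,X_{k+1}$ with values in a Euclidean space,
and let $z_k\ge0$. Suppose that for every subinterval $I'$,
\[
 \Bigl\|\sum_{I'}Z_k\Bigr\|^2\le\sum_{I'}z_k,\qquad
 \Bigl\|\sum_{I'}(\theta(X_{k+1})-1)Z_k\Bigr\|^2\le\kappa^2\sum_{I'}z_k .
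\]
Then $\|\sum_I(\omega_k-1)Z_k\|\le C(\kappa+\eta)(\sum_Iz_k)^{1/2}$.
\end{lemma}

\begin{proof}
Given $\mathcal G_k=\sigma(X_0,\dots,X_{k+1})$, the chains $Y_b=X_{-b}$ and
$Y'_i=X_{k+1+i}$ are independent. Both $\omega_k-1$ and
$\omega_k-\omega_{k+1}$ have the form
$\sum_{b,i\ge0}\psi(b,i)\{\delta(Y_b,Y'_i)-1\}$, with respectively
\[
 \psi(b,i)=L^{-1}\one_{\{b<L\}}\zeta(b+i+1),\qquad
 \psi(b,i)=L^{-1}\one_{\{b<L\}}\partial\zeta(b+i+1).
\]
Each $\psi$ is a linear combination of indicators of rectangles
$[0,s)\times[0,s')$ with $s,s'\le8L$. The coefficients are the mixed second
differences of $\psi$. By \eqref{eq:zeta}, their absolute values add up to
at most $6/L^2$ in the first case and $12/L^3$ in the second.
Lemma~\ref{lem:intersections} therefore gives
\begin{equation}
 \E[(\omega_k-1)^2\mid\mathcal G_k]\le C\eta^2,\qquad
 \E[(\omega_k-\omega_{k+1})^2\mid\mathcal G_k]\le C\eta^2/L^2 .
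 \label{eq:omega-moments}
\end{equation}

Cut $I$ into consecutive blocks $I_1,I_2,\dots$ of length $L$, the last one
possibly shorter. On a block $I_p=[i,i']$, the partial sums
$S_k=Z_i+\dots+Z_k$ are $\mathcal G_k$-measurable, and
\[
 \sum_{I_p}(\omega_k-1)Z_k
 =(\omega_{i'}-1)S_{i'}+\sum_{k=i}^{i'-1}(\omega_k-\omega_{k+1})S_k .
\]
By \eqref{eq:omega-moments}, this has norm at most
$C\eta(\sum_{I_p}z_k)^{1/2}$. Hence
\[
 Q_p=\sum_{I_p}(\omega_k-\theta(X_{k+1}))Z_k
 \quad\text{satisfies}\quad
 \|Q_p\|^2\le C(\kappa+\eta)^2\sum_{I_p}z_k .
\]
The variable $Q_p$ is $\cF_{i+9L}$-measurable and has conditional mean zero
given $\cF_i$. So $Q_p$ and $Q_{p'}$ are orthogonal when $|p-p'|\ge9$, and
$\|\sum_pQ_p\|^2\le17\sum_p\|Q_p\|^2$. Add the second hypothesis with
$I'=I$.
\end{proof}

\subsection{Weighted martingale sums}
\label{sec:martingale}

Let $0\le k_0<k_1\le n$, and let $\Phi$ be a function of
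$X_0,\dots,X_{k_1}$ with $\E[\Phi\mid\cF_{k_0}]=0$. Sums over $k$ now run
over $k_0\le k<k_1$. Write
\[
 \Phi=\sum_kD_k,\qquad
 D_k=\E[\Phi\mid\cF_{k+1}]-\E[\Phi\mid\cF_k]=d_k(X_{k+1}),
\]
where the function $d_k$ is determined by $X_0,\dots,X_k$. Define
\[
 \alpha_k=\E[D_k^2\mid\cF_k]^{1/2},\qquad
 a_k(x,y)=\delta(x,X_k)d_k(y),\qquad a=\sum_ka_k .
\]
Then $\sum_k\E\alpha_k^2=\|\Phi\|^2$, and each $a_k$ is a random element of
$\cM$. For arbitrary reals $c_k$, Minkowski's inequality in
$L^2(P(x,\cdot))$, applied for each $x$, gives the pathwise bound
\begin{equation}
 \Bigl|\sum_kc_ka_k\Bigr|_{\pi P}
 \le\Bigl|\sum_k|c_k|\alpha_k\delta_{X_k}\Bigr|_\pi .
 \label{eq:minkowski}
\end{equation}
In particular, Lemma~\ref{lem:hardy} yields
\begin{equation}
 \|a\|^2\le\Lambda_{k_1-k_0}\|\Phi\|^2 .
 \label{eq:a}
\end{equation}

\begin{lemma}[Three weighted sums]
\label{lem:three}
With this notation,
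\begin{align}
 \Bigl\|\sum_k(\omega_k-1)D_k\Bigr\|&\le C\eta\|\Phi\|,
 \label{eq:w1}\\
 \Bigl\|\sum_k\omega_kD_k\,G^*\delta_{X_k}\Bigr\|&\le CB\|\Phi\|,
 \label{eq:w2}\\
 \sqrt\tau\,\Bigl\|\sum_k(\omega_k-1)a_k\Bigr\|&\le C\eta R\|\Phi\|.
 \label{eq:w3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:minkowski}, \eqref{eq:theta}, and Lemma~\ref{lem:hardy}, we may
apply Lemma~\ref{lem:removal} with $Z_k=a_k$,
$z_k=\Lambda_n\E\alpha_k^2$, and $\kappa=4\eta^2$. This proves
\eqref{eq:w3}.

For the other two bounds take $Z_k=D_k\chi(X_k)$ and $z_k=\E\alpha_k^2$,
where $\chi(x)=1$ or $\chi(x)=G^*\delta_x/B$. In both cases $|\chi(x)|\le1$.
The $Z_k$ are martingale differences, so the first hypothesis of
Lemma~\ref{lem:removal} holds. To check the second, subtract from
$(\theta(X_{k+1})-1)Z_k$ its conditional mean given $\cF_k$. The sum over
$I'$ of the resulting martingale differences has norm at most
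$4\eta^2(\sum_{I'}z_k)^{1/2}$.

The conditional mean itself has length at most $\alpha_ks(X_k)$, where
$s(x)^2$ is the variance of $\theta$ under $P(x,\cdot)$. By
\eqref{eq:theta},
\[
 |s|_\pi=|M(I-P)\theta|_{\pi P}\le4\sqrt\tau\,B/L^2 .
\]
Since $\sum_{I'}\alpha_ks(X_k)=\ip s{\sum_{I'}\alpha_k\delta_{X_k}}$,
Lemma~\ref{lem:hardy} bounds the norm of this sum by
$CRBL^{-2}(\sum_{I'}z_k)^{1/2}$. Thus the second hypothesis holds with
$\kappa=C\eta$. This gives \eqref{eq:w1}. It also gives \eqref{eq:w2}, after
adding $\|\sum_kZ_k\|\le\|\Phi\|$.
\end{proof}

\section{Transport to the end of the window}
\label{sec:transport}

Fix $F$ with $\E H_0=0$, and write
\[
 \vv=\|H_0\|,\qquad \ee=\|\Delta_0\|=\sqrt{2\cD_1(F)}.
\]
Stationarity gives $\|H_t-H_s\|\le|t-s|\,\ee$. We keep the notation of
Subsection~\ref{sec:martingale} and assume in addition that $k_1\le n-16L$.

\subsection{Exchanging two paths}

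The next lemma is the only step of the upper bound in which $H_t$ must be a
function of $\Xi_t$, and not just of the ordered window.

\begin{lemma}[Exchange identity]
\label{lem:exchange}
For $k_0\le k<k_1$,
\begin{equation}
 \sum_j\zeta(j)\,\E\bigl[\omega_kD_k\,\delta_{X_k}(X_{-j})\,H_{-j}\bigr]
 =\sum_j\zeta(j)\,\E\bigl[\omega_k\,a_k(X_{-j},X_{1-j})\,H_{-j}\bigr].
 \label{eq:exchange}
\end{equation}
\end{lemma}

\begin{proof}
Fix $0\le b<L$ and $j,j'$ in the support of $\zeta$. Consider a path on
$[-j,n-j]$ with
\[
 X_{-j}=X_k=x,\qquad X_{-b}=X_{k+j'-b}=z.
\]
All these times lie in the window, because $k+j+j'\le n$. The pieces on
$[-j,-b]$ and on $[k,k+j'-b]$ both lead from $x$ to $z$. Exchange them,
keeping the piece on $[-b,k]$ in place and appending the unchanged final
piece. The result is a path on $[-j',n-j']$ with $X_{-j'}=X_k=x$ and
$X_{-b}=X_{k+j-b}=z$.

This map is a bijection. It preserves the initial state and the transition
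counts, hence the probability of the path and the value of $F$. It leaves
$X_0,\dots,X_k$ unchanged, and moves the letter at time $k+1$ to time
$1-j'$. Therefore
\begin{multline*}
 \E\bigl[d_k(X_{k+1})\,\delta(X_{-j},X_k)\,
         \delta(X_{-b},X_{k+j'-b})\,H_{-j}\bigr]\\
 =\E\bigl[d_k(X_{1-j'})\,\delta(X_{-j'},X_k)\,
         \delta(X_{-b},X_{k+j-b})\,H_{-j'}\bigr].
\end{multline*}
Multiply by $\zeta(j)\zeta(j')/L$ and sum over $b,j,j'$.
\end{proof}

\subsection{Summation by parts}

For a $\cB_{-L}$-measurable random element $u$ of $L_0^2$ and a sequence
$\psi$ supported in $[4L,8L-1]$, set
\[
 \cS_\psi(u)=\sum_j\psi(j)\,\E[u(X_{-j})H_{-j}].
\]

\begin{lemma}[Sliding the left end]
\label{lem:parts}
One has
\begin{align}
 \cS_\psi(u)&=-\sum_j\psi(j-1)\,\E[G^*u(X_{-j})\Delta_{-j}]
              +\sum_j\partial\psi(j)\,\E[G^*u(X_{-j})H_{-j}],
 \label{eq:parts}\\
 |\cS_\psi(u)|&\le CL\,\|G^*u\|\,
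   \bigl(|\psi|_\infty\,\ee+|\partial\psi|_\infty\,\vv\bigr).
 \label{eq:parts-bound}
\end{align}
Moreover, every $\cB_{-L}$-measurable random edge function $f$ satisfies
\begin{equation}
 \sum_j\zeta(j)\,\E f(X_{-j},X_{1-j})^2\le(1+4\eta^2)\|f\|^2 .
 \label{eq:sampling}
\end{equation}
\end{lemma}

\begin{proof}
Write $u=g-P^*g$ with $g=G^*u$. Both $g$ and $H_{-j}$ are
$\cB_{-j}$-measurable, so
$\E[P^*g(X_{-j})H_{-j}]=\E[g(X_{-j-1})H_{-j}]$. Hence
\[
 \cS_\psi(u)=\sum_j\E\bigl[g(X_{-j})
   \{\psi(j)H_{-j}-\psi(j-1)H_{1-j}\}\bigr],
\]
which is \eqref{eq:parts}.

Given $\cB_{-L}$, the density of $X_{-L-t}$ at $z$, relative to $\pi$, is
$(P^*)^t\delta_z(X_{-L})$. Apply Lemma~\ref{lem:smooth} to the piecewise
linear sequence that equals $1$ on $[3L,7L]$ and vanishes outside
$(2L,8L)$. We get
\[
 \sum_{j=4L}^{8L}\E g(X_{-j})^2\le(5L+4B^2/L)\|g\|^2\le9L\|g\|^2 .
\]
Cauchy--Schwarz in \eqref{eq:parts} now gives \eqref{eq:parts-bound}.
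Similarly, the $\zeta$-average of the conditional densities of $X_{1-j}$ is
at most $1+4B^2/L^2$. One more step of $P^*$ gives \eqref{eq:sampling}.
\end{proof}

\subsection{The covariance representation}

Let $a^{(j)}$ be the edge function $a$ computed from the shifted path
$(X_{t+j})_t$, and define
\begin{equation}
 W=\sum_j\zeta(j)\,Ja^{(j)}(X_0,X_1).
 \label{eq:W}
\end{equation}

\begin{proposition}[Covariance representation]
\label{prop:representation}
Under the assumptions of this section,
\begin{align}
 \bigl|\E[\Phi H_0]+\E[W\Delta_0]\bigr|
 &\le C\|\Phi\|\{(L+\eta R)\ee+\eta\vv\},
 \label{eq:representation}\\
 \|W\|^2&\le(1+4\eta^2)\,\tau\Lambda_{k_1-k_0}\|\Phi\|^2 .
 \label{eq:W-norm}
\end{align}
\end{proposition}

\begin{proof}
Jensen's inequality, stationarity, and \eqref{eq:sampling} give
$\|W\|^2\le(1+4\eta^2)\|Ja\|^2$. Lemma~\ref{lem:flow} and \eqref{eq:a} then
prove \eqref{eq:W-norm}. Call a term negligible if it is bounded by the
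right side of \eqref{eq:representation}. We sum \eqref{eq:exchange} over $k$
and evaluate each side. All the random functions below are
$\cB_{-L}$-measurable.

\smallskip
\noindent\emph{The left side.}
With $V=\sum_k\omega_kD_k(\delta_{X_k}-1)$, it equals
\[
 \sum_j\zeta(j)\,\E\Bigl[H_{-j}\sum_k\omega_kD_k\Bigr]+\cS_\zeta(V).
\]
By \eqref{eq:w1} and $\|H_{-j}-H_0\|\le8L\ee$, the first term differs from
$\E[\Phi H_0]$ by a negligible amount. By \eqref{eq:parts-bound} and
\eqref{eq:w2}, $|\cS_\zeta(V)|\le CB\|\Phi\|(\ee+\vv/L)$, which is also
negligible.

\smallskip
\noindent\emph{The right side.}
Put $\tilde a=\sum_k\omega_ka_k$, $q=q_{\tilde a}$, and
$w=M^*\tilde a=G^*q$. Use $H_{-j}=H_{1-j}-\Delta_{-j}$ and
$\E[\tilde a(X_{-j},X_{1-j})\mid\cB_{1-j}]=q(X_{1-j})$. With
$\zeta^+(j)=\zeta(j+1)$, the right side becomes
\[
 -\sum_j\zeta(j)\,\E[\tilde a(X_{-j},X_{1-j})\Delta_{-j}]
 +\cS_{\zeta^+}(q).
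\]
By \eqref{eq:parts}, this equals
\begin{equation}
 -\sum_j\zeta(j)\,\E[J\tilde a(X_{-j},X_{1-j})\Delta_{-j}]
 +\cS_{\partial\zeta^+}(w).
 \label{eq:right}
\end{equation}
Equations \eqref{eq:a} and \eqref{eq:w3} give
$\|G^*w\|\le B\sqrt\tau\|\tilde a\|\le CBR\|\Phi\|$. So
\eqref{eq:parts-bound} and \eqref{eq:zeta} yield
\[
 |\cS_{\partial\zeta^+}(w)|\le CBR\|\Phi\|(\ee/L+\vv/L^2),
\]
which is negligible. By \eqref{eq:sampling}, Lemma~\ref{lem:flow}, and
\eqref{eq:w3}, replacing $\tilde a$ by $a$ in the first term of
\eqref{eq:right} costs at most $C\eta R\|\Phi\|\ee$. After this replacement
that term is $-\E[W\Delta_0]$, by stationarity.
\end{proof}

\section{Uniform upper bound and the leading constant}
\label{sec:upper}

\subsection{Proof of the uniform upper bound}

We begin with two elementary estimates. For $0\le k\le n$, the variable
$H_{k-n}$ is $\cF_k$-measurable, so
\begin{equation}
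 \|H_0-\E[H_0\mid\cF_k]\|\le(n-k)\ee .
 \label{eq:last}
\end{equation}
The function $\varphi(x)=\E_xH_0$ has mean zero and satisfies
$(I-P)\varphi(x)=-\E_x\Delta_0$. Hence
\begin{equation}
 \|\E[H_0\mid\cF_0]\|=|\varphi|_\pi\le B\ee .
 \label{eq:first}
\end{equation}

\begin{lemma}[Variance created in a time interval]
\label{lem:interval}
If $L$ satisfies \eqref{eq:eta} and $0\le k<k+\ell\le n$, then
\[
 \|\E[H_0\mid\cF_{k+\ell}]-\E[H_0\mid\cF_k]\|
 \le C\bigl\{\bigl(\sqrt{(\ell+\hh)\tau}+L+\eta R\bigr)\ee+\eta\vv\bigr\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:last}, the martingale increments after time
$\max\{0,n-16L\}$ contribute at most $16L\ee$. We may therefore assume that
$k+\ell\le n-16L$. Let $\Phi$ be the difference to be estimated. Then
$\E[\Phi H_0]=\|\Phi\|^2$. Apply Proposition~\ref{prop:representation},
together with $|\E[W\Delta_0]|\le\|W\|\ee$ and
$\Lambda_\ell\le C(\ell+\hh)$.
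\end{proof}

Take $k=0$, $\ell=n$, and $L=\lceil AR\rceil$ with $A\ge2$, so that
$\eta\le2/A$. Lemma~\ref{lem:interval} and \eqref{eq:first} give
$\vv\le CAR\ee+C\vv/A$. A sufficiently large universal $A$ yields
\begin{equation}
 \vv\le CR\,\ee .
 \label{eq:universal}
\end{equation}
Since $R^2=n\tau+C_0(\thit\tau+\rr^2)$, this proves \eqref{eq:main-upper}.

\subsection{Using both ends of the window}

We now prove the upper bound in Theorem~\ref{thm:sharp}. Let
$\rho=(\hh/n)^{1/6}$. By \eqref{eq:universal} we may assume
$\rho\le1/64$. Choose
\[
 L=\lceil\rho R\rceil,\qquad t=\lceil\rho^3n\rceil=\lceil\sqrt{n\hh}\rceil.
\]
We have $1\le B\le\rho^3R$ and $R^2\le2n\tau\le4t^2$. It follows that
\[
 \eta\le2\rho,\qquad L\le2\rho R\le t/16,\qquad 4t<n .
\]
In view of \eqref{eq:universal}, the error in \eqref{eq:representation} is
now at most $C\rho R\ee\|\Phi\|$.

Set
\[
 \Phi=\E[H_0\mid X_{2t},\dots,X_{n-2t}]-\E[H_0\mid X_{2t}].
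\]
Then $\|\Phi\|\le\vv$ and $\E[\Phi\mid\cF_{2t}]=0$. By the Markov property,
the first term of $\Phi$ is obtained by conditioning successively on
$\cF_{n-2t}$ and on $\cB_{2t}$. Hence
\[
 \|H_0-\Phi\|\le\|H_0-\E[H_0\mid\cF_{n-2t}]\|
 +\|H_0-\E[H_0\mid\cB_{2t}]\|+\|\E[H_0\mid\cF_{2t}]\|.
\]
Given the transition counts, the first and last states of a window determine
each other. So $H_0$ is also a function of the sufficient statistic of the
reversed window. Lemma~\ref{lem:interval} with $\ell=2t$, its time reversal,
and \eqref{eq:first} thus give $\|H_0-\Phi\|\le C\rho R\ee$.

Apply Proposition~\ref{prop:representation} to $\Phi$, with $k_0=2t$ and
$k_1=n-2t$. Since $\Lambda_n\le(1+70\rho^2)n$,
\begin{equation}
 \vv^2\le-\E[W\Delta_0]+C\rho R\ee\vv,\qquad
 \|W\|\le(1+C\rho)R\vv .
 \label{eq:left-end}
\end{equation}
Here $a$ is a function of $X_{2t},\dots,X_{n-2t}$, and so $W$ is
$\cF_{n-t}$-measurable.

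Repeat the construction for the reversed chain $(X_{n+1-s})_s$. This
reversal interchanges $H_0$ and $H_1$. It produces a $\cB_t$-measurable
variable $W'$ with
\begin{equation}
 \vv^2\le\E[W'\Delta_0]+C\rho R\ee\vv,\qquad
 \|W'\|\le(1+C\rho)R\vv .
 \label{eq:right-end}
\end{equation}

It remains to see that $W$ and $W'$ are nearly orthogonal. The function
$g=(P^*)^{t-1}M^*a$ is $\cB_t$-measurable, and \eqref{eq:divfree} gives
\[
 \E[Ja(X_{-j},X_{1-j})\mid\cB_{t-j}]=g(X_{t-j}).
\]
Given $\cB_t$, the $\zeta$-average of the densities of $X_{t-j}$ is at most
$5$, by Lemma~\ref{lem:smooth}. Jensen's inequality, \eqref{eq:decay}, and
\eqref{eq:a} imply
\[
 \|\E[W\mid\cB_t]\|^2\le\sum_j\zeta(j)\,\E g(X_{t-j})^2
 \le5\|g\|^2\le\frac{5B^2\Lambda_n}t\vv^2\le C\rho^3R^2\vv^2 .
\]
Consequently $|\E[WW']|\le C\rho R^2\vv^2$, and
$\|W'-W\|\le\sqrt2(1+C\rho)R\vv$. Adding \eqref{eq:left-end} and
\eqref{eq:right-end} gives $2\vv^2\le\sqrt2(1+C\rho)R\ee\vv$. Therefore
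\[
 \vv^2\le(1+C\rho)R^2\,\frac{\ee^2}2\le(1+C\rho)\,n\tau\,\cD_1(F),
\]
as required.

\section{Lower bounds from linear statistics}
\label{sec:linear}

Complex test functions are allowed, since the variance and the energy both
split into the contributions of the real and imaginary parts.

\begin{lemma}[The eigenvalue nearest to one]
\label{lem:eigen}
If $n\ge\thit$, then $C_n^{\lin}\ge c\rr^2$. If in addition $\rr$ is
attained at an eigenvalue with $|\lambda|<1$, then
$C_n^{\occ,\lin}\ge c\rr^2$.
\end{lemma}

\begin{proof}
Let $Pf=\lambda f$, $|f|_\pi=1$, and $|1-\lambda|=1/\rr$. If $|\lambda|=1$,
the statistic $f(X_0)$ has variance $1$ and energy
$1-\operatorname{Re}\lambda=1/(2\rr^2)$.

Suppose that $|\lambda|<1$. The stationary sequence $f(X_t)$ has covariances
$\lambda^t$ for $t\ge0$, so its spectral density on the unit circle is
proportional to $|z-\lambda|^{-2}$. For $F=\sum_{t=0}^{n-1}f(X_t)$ it
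follows that
\[
 \frac{\Var F}{\cD_1(F)}=\frac{2\int|1-z|^{-2}\,d\nu}{\int d\nu},
 \qquad d\nu=\frac{|1-z^n|^2}{|z-\lambda|^2}\,|dz| .
\]
The arc $\Gamma=\{|1-z|\le8/\rr\}$ contains all $e^{i\phi}$ with
$|\phi|\le\phi_0=\min\{3,8/\rr\}$. By \eqref{eq:trivial}, $n\phi_0\ge2$ and
$\phi_0\ge1/\rr$. Hence
\[
 \int_\Gamma|1-z^n|^2|dz|\ge4\phi_0-4/n\ge2/\rr .
\]
On $\Gamma$ we have $|z-\lambda|\le9/\rr$, so $\nu(\Gamma)\ge c\rr$. Off
$\Gamma$ we have $|z-\lambda|\ge|1-z|/2$, so $\nu(\Gamma^c)\le C\rr$. The
ratio above is therefore at least $c\rr^2$.
\end{proof}

\begin{proof}[Completion of the proofs of Theorems~\ref{thm:main}
and~\ref{thm:sharp}]
If $P$ is a deterministic cycle, every statistic has the form $u(X_0)$, and
$C_n=C_n^{\lin}$. Otherwise $\cM\ne\{0\}$, and there is a unit vector
$d\in\cM$ with $MM^*d=(\tau-1)d$. Put $w=M^*d$ and $f=Jd/\sqrt\tau$. Then
$f$ has mean zero and norm one. By \eqref{eq:gordin},
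\[
 Jd(x,y)=\tau d(x,y)+Gw(x)-Gw(y).
\]
So the sums $\Sigma_s=\sum_{t=0}^{s-1}f(X_t,X_{t+1})$ satisfy
\begin{equation}
 \|\Sigma_s\|\ge\sqrt{s\tau}-2B\qquad(s\ge1).
 \label{eq:linear-variance}
\end{equation}
The energy of $\Sigma_n$ is at most $2$. More precisely, by
\eqref{eq:divfree} and \eqref{eq:decay},
\begin{equation}
 \cD_1(\Sigma_n)=1-\tau^{-1}\ip{(P^*)^{n-1}w}w\le1+\frac B{\sqrt{n\tau}} .
 \label{eq:linear-energy}
\end{equation}
Since $B/\sqrt{n\tau}=\sqrt{\hh/n}$, equations
\eqref{eq:linear-variance} and \eqref{eq:linear-energy} give the lower bound
in Theorem~\ref{thm:sharp}.

Now assume only that $n\ge\thit$, so that $B\le C(\sqrt{n\tau}+\rr)$. For
every integer $p\ge1$,
\begin{equation}
 \sqrt{pn\tau}-2B\le\|\Sigma_{pn}\|\le p\|\Sigma_n\|
 \le p\sqrt{2C_n^{\lin}}.
 \label{eq:subadditive}
\end{equation}
A large universal $p$ gives $n\tau\le C(C_n^{\lin}+\rr^2)$. By
Lemma~\ref{lem:eigen}, $C_n^{\lin}\ge c(n\tau+\rr^2)$. Together with
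\eqref{eq:main-upper}, this proves Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:occ}]
We always have $C_n^{\occ,\lin}\le C_n^{\occ}\le C_n$.

(i) If $P=(I+Q)/2$ for a Markov kernel $Q$, then the Green operator of $P$
is twice that of $Q$, so $\tau\ge2$. If $P$ is reversible and $m\ge3$, then
$\operatorname{tr}P\ge0$ gives $\lambda_2\ge-1/2$, so $\tau\ge4/3$. In both
cases $\tau-1\ge\tau/4$, and $\rr$ is attained inside the unit circle.
Choose a unit vector $f\in L_0^2$ with $\sigma^2(f)=\tau-1$. By
\eqref{eq:gordin}, $\|\sum_{t<s}f(X_t)\|\ge\frac12\sqrt{s\tau}-2B$. The
argument in \eqref{eq:subadditive} and Lemma~\ref{lem:eigen} now give
$C_n^{\occ,\lin}\ge c(n\tau+\rr^2)$.

(ii) For reversible $P$ we have $\tau=2/\gamma$ and $n_0\le2\thit$. The lower
bounds follow from the upper bounds on $C_n$ in Section~\ref{sec:upper},
whose proofs apply to every irreducible kernel. For a fixed aperiodic
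reversible $P$, the linear statistic of a second eigenfunction has variance
$(1+o(1))n(2-\gamma)/\gamma$ and energy $1+o(1)$ as $n\to\infty$. Hence
$c_m^\star(A)\le1/(2-\gamma)$. Let $\gamma\downarrow0$.
\end{proof}

\section{An Obstruction Below the Hitting Time}
\label{sec:obstruction}

\begin{proof}[Proof of Proposition~\ref{prop:obstruction}]
Consider first a linear statistic. Its increment is
\[
 \Delta_0=\{u(X_1)-u(X_0)-f(X_0,X_1)\}+f(X_n,X_{n+1}),
\]
a sum of two independent terms. Hence $f(X_0,X_1)$ and $u(X_0)$ both have
variance at most $C\cD_1(F)$. The sequence $f(X_t,X_{t+1})$ is
one-dependent, so $C_n^{\lin}\le Cn$.

Let $s=\lfloor\sqrt{m/n}\rfloor$. The hypotheses give $10\le s\le n/10$. In
a word $x_0\cdots x_n$, call a letter \emph{single} if it occurs exactly
once. For $z\in\Om$, define $F_z$ as follows. If $z$ does not occur, set
$F_z=0$. If $z=x_i$ with $i<s$ and $x_0,\dots,x_i$ are all single, set
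$F_z=i/s$. Use the same rule from the right end. In all other cases set
$F_z=1$. The neighbors of a single letter can be read from the transition
counts, so $F_z$ is a function of $\Xi_0$.

Apply the same definition to the word $X_1\cdots X_n$, and then prefix
$X_0$. If $X_0$ is a new letter, at most $s$ of the values $F_z$ change,
each by $1/s$. Otherwise at most $2s$ values change, each by at most $1$,
and this case has probability at most $n/m$. The expected sum of the squared
changes is thus at most $1/s+2sn/m\le3/s$. The same bound holds when
$X_{n+1}$ is appended. Hence $\sum_z\cD_1(F_z)\le6/s$.

Each $F_z$ vanishes with probability at least $1/2$, so
$\Var F_z\ge\frac12\E F_z^2$. The expected number of single letters is at
least $(n+1)(1-n/m)$, and all but $2s$ of them have $F_z=1$. Therefore
$\sum_z\Var F_z\ge n/4$, and $C_n\ge ns/24$.
\end{proof}

\section{Conclusion}

Once the window reaches the hitting time, the Poincar\'e constant of the
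sufficient statistic of a finite Markov chain is determined by linear
functions, whatever the number of states and with or without reversibility.
In particular, the loss of order $m$ found in~\cite{XZ} can occur only in
windows of length $O(\thit/m)$, by \eqref{eq:main-upper}.

Two finer questions are not settled here. We do not claim that the exponent
$1/6$ in Theorem~\ref{thm:sharp} is optimal. Also, the leading constant
$\tau$ is exact for transition counts, whereas linear functions of the
occupation counts of a fixed aperiodic chain give only $\tau-1$. The
difference is negligible when $\tau$ is large, which suffices for the value
$1/2$ in Corollary~\ref{cor:occ}, but we have not determined the leading
constant of $C_n^{\occ}$ when $\tau$ is bounded.

\begin{thebibliography}{99}

\bibitem{BK}
K.~Balasubramanian and S.~Kasiviswanathan.
A dimension-free bound on the Poincar\'e constant of isotropic log-concave
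measures. arXiv:2610.07728, 2026.

\bibitem{Chatterjee}
S.~Chatterjee.
Spectral gap of nonreversible Markov chains. arXiv:2310.10876, 2023.

\bibitem{DF}
P.~Diaconis and D.~Freedman.
De Finetti's theorem for Markov chains.
\emph{Ann. Probab.} 8 (1980), 115--130.

\bibitem{ES}
B.~Efron and C.~Stein.
The jackknife estimate of variance.
\emph{Ann. Statist.} 9 (1981), 586--596.

\bibitem{GL}
M.~I. Gordin and B.~A. Lif\v sic.
The central limit theorem for stationary Markov processes.
\emph{Soviet Math. Dokl.} 19 (1978), 392--394.

\bibitem{Henrici}
P.~Henrici.
Bounds for iterates, inverses, spectral variation and fields of values of
non-normal matrices.
\emph{Numer. Math.} 4 (1962), 24--40.

\bibitem{KLS}
R.~Kannan, L.~Lov\'asz, and M.~Simonovits.
Isoperimetric problems for convex bodies and a localization lemma.
\emph{Discrete Comput. Geom.} 13 (1995), 541--559.

\bibitem{Klartag}
B.~Klartag.
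Logarithmic bounds for isoperimetry and slices of convex sets.
\emph{Ars Inveniendi Analytica} (2023), Paper No.~4.

\bibitem{LPS}
R.~Lyons, Y.~Peres, and O.~Schramm.
Markov chain intersections and the loop-erased walk.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39 (2003), 779--791.

\bibitem{Paulin}
D.~Paulin.
Concentration inequalities for Markov chains by Marton couplings and
spectral methods.
\emph{Electron. J. Probab.} 20 (2015), no.~79.

\bibitem{PSSS}
Y.~Peres, T.~Sauerwald, P.~Sousi, and A.~Stauffer.
Intersection and mixing times for reversible chains.
\emph{Electron. J. Probab.} 22 (2017). arXiv:1412.8458.

\bibitem{XXZ}
Xiang, Xin, and Zhang.
Preprint on sliding-window count kernels of strictly positive chains, 2026;
cited as described in~\cite{XZ}.

\bibitem{XZ}
Y.~Xiang and Z.~Zhang.
Poincar\'e's inequality on sliding-window occupation count kernels and the
optimal normalized spectral-gap constant.
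arXiv preprint, September 2026.

\end{thebibliography}

\end{document}
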